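\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the gap between sampled and classical solutions in the stabilization problem for nonlinear control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a smooth control system that is locally stabilized by a continuous feedback law with a fixed sampling period can also be stabilized in the sense of classical solutions. For static feedback, the answer is negative. In each dimension $n\ge 7$, we construct a polynomial control-affine system with drift that admits a continuous sample-and-hold stabilizer for every sampling period, although no continuous time-varying static feedback makes its equilibrium even Lyapunov stable. On the other hand, we prove that four controller states always suffice, whatever the dimension of the system and without any rank condition. The resulting dynamic feedback is locally Lipschitz and ensures local uniform asymptotic stability. In general, it is not periodic, and its gains need not be bounded in time.
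\end{abstract}

\section{INTRODUCTION}\label{introsec}
Consider a nonlinear control system
\begin{equation}\label{sys}
\dot x=f(x,u),\quad x\in D\subset\R^n,\; u\in\R^m,
\end{equation}
where $D$ is a neighborhood of the origin, $f$ is of class $C^\infty$, and $f(0,0)=0$. Let $\eps>0$, $t_j=j\eps$, and let $h:D\times[0,\eps]\to\R^m$ be continuous with $h(0,t)\equiv0$. A \emph{sampled solution}, or $\pi_\eps$-solution, is a continuous function $x(t)$ such that
$$
\dot x(t)=f\big(x(t),h(x(t_j),t-t_j)\big),\quad t\in(t_j,t_{j+1}),\; j=0,1,\dots
$$
Near the origin, $x(t_{j+1})=P(x(t_j))$ with a continuous map $P$. We call $h$ a \emph{sampled stabilizer} if $0$ is a locally asymptotically stable fixed point of $P$. For \emph{classical solutions}, the feedback is evaluated at the current state. If these solutions are not unique, stability is required, as usual, of all of them.

Sampling is a powerful tool in nonlinear stabilization. With discontinuous feedback and sufficiently fine partitions, it applies to all asymptotically controllable systems~\cite{CLSS}. With continuous feedback and a fixed period, it underlies the oscillating controllers for nonholonomic systems in~\cite{Zu16,GZ24,GHZ26} and their extension to systems with drift in~\cite{ZG19}. In the paper~\cite{ZG25}, Zuyev and Grushkovskaya observed that the analysis of sampled solutions does not settle the behavior of classical ones. They obtained sufficient convergence conditions for a family of oscillating controllers applied to driftless systems with degree of nonholonomy two.

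For several classes of systems, it is known that sampling can be avoided by changing the feedback. Bracket-generating driftless systems admit time-periodic static stabilizers~\cite{Cor92,MPS99}. In~\cite{Cor95}, a continuous family of open-loop controls is converted into a static time-periodic feedback, provided that the origin is continuously reachable in small time, a strong accessibility rank condition holds, and $n\ge4$. Stabilizability in the sense of Filippov also implies stabilizability by continuous time-varying feedback~\cite{CR94}. Another approach is to keep the whole sample in a dynamic extension, as in~\cite{MS99}, at the cost of $n$ controller states. That an added integrator can help in time-invariant stabilization was shown in~\cite{CP91}. The topological obstructions of~\cite{Bro83,Cor90,Kva23,JSJ26} likewise concern time-invariant feedback.

The present paper treats the general question behind~\cite{ZG25}: \emph{does the existence of a sampled stabilizer imply stabilizability in the sense of classical solutions, and how much memory does the controller need?} We show that some memory may be indispensable, and that the required amount is bounded by an absolute constant.
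\begin{itemize}
\item Every system~\eqref{sys} with a sampled stabilizer is locally uniformly asymptotically stabilized by a locally Lipschitz time-varying controller with \emph{four} states (Theorem~\ref{thm_four}). This controller is in general not periodic, and its gains may grow with time.
\item For each $n\ge7$, there is a polynomial control-affine system with drift that has a time-invariant sampled stabilizer for every $\eps$, but is unstable under \emph{every} continuous static feedback $u(x,t)$. The same system is globally stabilized by a time-invariant controller with one state (Theorem~\ref{thm_ex}).
\end{itemize}
To our knowledge, both the dimension-free bound and this separation are new. The last assertion also shows that arbitrary time dependence of a feedback law cannot replace a single integrator.

The proofs borrow several ideas from topology. General position was used to separate controlled trajectories in~\cite{Cor95}. We combine it with generic linear perturbations, as in~\cite{SYC91}, and with a dimension count inspired by engulfing~\cite{Sta62}. The example relies on Newman's contractible manifolds~\cite{New48} and on Wa\.zewski's retract principle~\cite{Waz47}. Descent through a singular point by a non-invertible map is an idea from metric critical point theory~\cite{IS96}, and the simplifying effect of one extra dimension is familiar from~\cite{Maz61}.

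Section~\ref{gensec} contains the construction of the four-state controller. The example is studied in Section~\ref{secex}, and open questions are collected in Section~\ref{secconc}.

\section{CONTROL DESIGN}\label{gensec}
Let $h$ be a sampled stabilizer for~\eqref{sys}. We will design a feedback for the extended system
\begin{equation}\label{ext}
\dot x=f(x,u),\quad \dot\xi=v,\qquad \xi=(\lambda,w)\in\R^3\times\R,\quad p=(x,\xi).
\end{equation}
As the problem is local, we multiply $f$ and $h$ by cut-off functions and assume that they have compact supports in $\R^n\times\R^m$ and $\R^n\times[0,\eps]$, respectively. We denote by $\ell$ a Lipschitz constant of $f$, by $\Phi_t$ the flow of $f(\cdot,0)$, and by $K$ the closed unit ball in $\R^n$. The comparison classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning, and $\dist(x,\emptyset)=\infty$.

The idea is as follows. The controller stores a three-dimensional label $\lambda$ of the sample and recovers the sample from this label and the current state. Recovery fails on a set of codimension two. Near this set, the control is switched off early, at a time stored in $w$. Each such event imposes two conditions on a trajectory and gives it only one new parameter, so it cannot occur often.

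Let $H:\R^n\times[0,\eps]\to\R^m$ be smooth with compact support, and let $X(t,x,y)$ be the solution of $\dot X=f(X,H(y,t))$ with $X(0,x,y)=x$. For a parameter
$$
\omega=(A,g,\Lambda)\in\R^{n\times n}\times\R^n\times\R^{3\times n}=\R^N,\quad N=n^2+4n,
$$
we put
\begin{equation}\label{maps}
\begin{aligned}
y_\omega(x)&=x+Ax+g, & \lambda_\omega(x)&=(\|x\|^2,0,0)^\top+\Lambda x,\\
\Psi^\omega_t(x)&=\big(X(t,x,y_\omega(x)),\lambda_\omega(x)\big),\quad & Q_\omega(x,\tau)&=\Phi_{\eps-\tau}\big(X(\tau,x,y_\omega(x))\big).
\end{aligned}
\end{equation}
Thus $Q_\omega(x,\tau)$ is the state at time $\eps$ if the control $H(y_\omega(x),t)$ is replaced by zero after time $\tau\in[0,\eps]$. All these maps are smooth in all their arguments. Let $B(\omega)$ be the set of $x\in K$ such that, for some $t\in[0,\eps]$, either the differential $D\Psi_t^\omega(x)$ is not injective, or $\Psi^\omega_t(x)=\Psi^\omega_t(x')$ for some $x'\in K\setminus\{x\}$.

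\begin{lemma}\label{lem_gen}
The sets $B(\omega)$ are compact. For each $J\in\mathbb N$ and almost every $(\omega_0,\dots,\omega_{J-1})$ with $\|A_j\|<1$, the following holds for all sufficiently small $\nu>0$. Let $\mathcal J\subset\{0,\dots,J-1\}$ be a set of consecutive indices, and let $x^j\in K$, $\tau_j\in[0,\eps]$, $j\in\mathcal J$, satisfy
\begin{itemize}
\item[i)] $\|x^{j+1}-Q_{\omega_j}(x^j,\tau_j)\|\le\nu$ whenever $j,j+1\in\mathcal J$;
\item[ii)] $\tau_j=\eps$ whenever $\dist(x^j,B(\omega_j))>\nu$.
\end{itemize}
Then $\dist(x^j,B(\omega_j))\le\nu$ for at most $n$ indices $j\in\mathcal J$.
\end{lemma}

\begin{proof}
Non-injectivity of the differential is a closed condition on $(t,x)$. Suppose that $\Psi^\omega_{s_k}(x_k)=\Psi^\omega_{s_k}(x_k')$ with $x_k\ne x_k'$ and $(s_k,x_k,x_k')\to(t,x,x')$. If $x\neq x'$, then $x\in B(\omega)$. If $x=x'$, then any limit point of $(x_k-x_k')/\|x_k-x_k'\|$ lies in the kernel of $D\Psi_t^\omega(x)$. Hence $B(\omega)$ is compact.

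Next we describe the parameters $\omega$ for which $x\in B(\omega)$. In both cases of the definition, there are $t\in[0,\eps]$, $e\in\R^n\setminus\{0\}$, and $\sigma\in\R$ such that
\begin{equation}\label{divdiff}
\int_0^1D\Psi_t^\omega(x+\theta\sigma e)\,e\,d\theta=0,
\end{equation}
where $\sigma=0$ in the first case and $x'=x+\sigma e$ in the second. Since $\|A\|<1$, we can rescale $e$ and $\sigma$ so that $\bar e=e+Ae$ is a unit vector. Put $y=y_\omega(x)$. Each map $X(t,\cdot,y')$ is a diffeomorphism of $\R^n$, so the equation $X(t,Y,y')=X(t,x,y)$ defines a smooth function $Y(t,x,y,y')$ with $Y(t,x,y,y)=x$. The first $n$ components of~\eqref{divdiff} give
\begin{equation}\label{e_form}
e=\int_0^1\frac{\partial Y}{\partial y'}(t,x,y,y+\theta\sigma\bar e)\,\bar e\,d\theta .
\end{equation}
Indeed, for $\sigma\ne0$ they say that $x+\sigma e=Y(t,x,y,y+\sigma\bar e)$, and for $\sigma=0$ we differentiate the equation defining $Y$. The definitions of $\bar e$ and $y$ and the last three components of~\eqref{divdiff} yield
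\begin{equation}\label{lin}
Ae=\bar e-e,\qquad \Lambda e=-(2x^\top e+\sigma\|e\|^2,0,0)^\top,\qquad g=y-x-Ax .
\end{equation}
By~\eqref{e_form}, $e$ is a smooth function of $x$ and of $(t,y,\bar e,\sigma)$, and the latter ranges over a manifold of dimension $2n+1$. Where $e_k\ne0$, equations~\eqref{lin} determine $g$ and the $k$-th columns of $A$ and $\Lambda$ from the other columns. Therefore, $\omega$ is a value of one of $n$ fixed smooth maps, which depend on $x$ and on
$$
(2n+1)+(n+3)(n-1)=N-2
$$
further variables.

Suppose that the assertion fails for $(\omega_0,\dots,\omega_{J-1})$ along a sequence $\nu\to0$. By compactness, we obtain sets $I\subset\mathcal J$ with $|I|>n$ and points satisfying
$$
x^{j+1}=Q_{\omega_j}(x^j,\tau_j),\qquad x^j\in B(\omega_j)\ \text{ for } j\in I,\qquad \tau_j=\eps\ \text{ for } j\in\mathcal J\setminus I .
$$
For fixed $I$ and $\mathcal J$, we parametrize such data in the order of increasing $j$. The first point requires $n$ variables. Each index $j\notin I$ requires the $N$ variables $\omega_j$. Each $j\in I$ requires $N-2$ variables for $\omega_j$, because $x^j$ is already determined, and one variable for $\tau_j$. Hence the exceptional tuples lie in a finite union of smooth images of manifolds of dimension $n+JN-|I|<JN$. This union has measure zero.
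\end{proof}

We now construct the feedback on a block of $J$ sampling intervals. Denote
$$
\hat P(x,\xi)=\big(P(x),\|x\|^2,0,0,0\big).
$$
The origin of $\R^{n+4}$ is a locally asymptotically stable fixed point of this continuous map.

\begin{lemma}\label{lem_block}
There is an $\alpha\in\mathcal K_\infty$ with the following property. For all $J\in\mathbb N$ and $\eta>0$, there exists a locally Lipschitz feedback $(u,v)(p,t)$ on $\R^{n+4}\times[0,J\eps]$, vanishing for $p=0$ and for $t$ near each $t_j$, such that the classical solutions of~\eqref{ext} satisfy:
\begin{itemize}
\item[a)] $\|u\|\le\alpha(\|\xi\|)$, and $\|p(t)\|\le\alpha(\|p(t')\|)$ whenever $t_j\le t'\le t\le t_{j+1}$;
\item[b)] if $\|p(t_j)\|\le1$ for all $j$ in a set $\mathcal J\subset\{0,\dots,J-1\}$ of consecutive indices, then the inequality
$\|p(t_{j+1})-\hat P(p(t_j))\|\le\eta$ fails for at most $n$ indices $j\in\mathcal J$.
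\end{itemize}
\end{lemma}

\begin{proof}
\emph{Choice of parameters.} Let $\alpha_0(\rho)=\rho+\max\{\|h(x,t)\|:\|x\|\le\rho,\ t\in[0,\eps]\}$. We cut off $h$ near $x=0$, $t=0$, and $t=\eps$, and then mollify it. This gives a smooth $H$ with compact support in $(\R^n\setminus\{0\})\times(0,\eps)$ such that $\|H(x,t)\|<\alpha_0(\|x\|)$ for $x\ne0$, while $\sup_x\int_0^\eps\|H-h\|\,dt$ is as small as we wish. By Gr\"onwall's inequality and compactness, we can fix $H$, $\theta\in(0,1]$, and $s\in(0,\eps/2)$ so that, for all sufficiently small $\omega_j$, the functions $h_j(x,t)=H(y_{\omega_j}(x),t)$ satisfy
\begin{equation}\label{hj}
\begin{gathered}
h_j(x,t)=0\ \text{ if }\|x\|\le\theta\text{ or }t\notin(s,\eps-s),\qquad \|h_j(x,t)\|\le\alpha_0(\|x\|),\\
\|Q_{\omega_j}(x,\eps)-P(x)\|\le\eta/4\ \text{ on }K,\qquad \|\Lambda_j\|\le\min\{\theta/2,\eta/4\}.
\end{gathered}
\end{equation}
We fix such $\omega_0,\dots,\omega_{J-1}$ and a number $\nu\le\eta/4$ for which Lemma~\ref{lem_gen} holds.

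Let $\tau_j:\R^n\to[0,\eps]$ be a Lipschitz function that equals $0$ where $\dist(x,B(\omega_j))\le\nu/2$ and $\eps$ where $\dist(x,B(\omega_j))\ge\nu$. Choose $c>0$ so that the Lipschitz constant of each $c\tau_j$ is at most $\min\{1/2,\eta/4\}$. The value to be stored in the controller is
$$
\xi_j^*(x)=\big(\lambda_{\omega_j}(x),\,c(\tau_j(x)-\tau_j(0))\big).
$$
We have $\|\xi_j^*(x)\|\le\|x\|^2+\|x\|$ on $\R^n$ and $\|\xi_j^*(x)-(\|x\|^2,0,0,0)\|\le\eta/2$ on $K$.

\emph{Recovery of the sample.} Let $K_j=\{x\in K:\dist(x,B(\omega_j))\ge\nu/2\}$. On the compact set $[0,\eps]\times K_j$, the smooth map $(t,x)\mapsto(t,\Psi_t^{\omega_j}(x))$ is injective and has an injective differential. Its inverse is therefore Lipschitz. Extending it componentwise, we obtain a Lipschitz map $R_j:[0,\eps]\times\R^{n+3}\to\R^n$ with $R_j(t,\Psi_t^{\omega_j}(x))=x$ for $x\in K_j$. Let $\tilde R_j(t,x,\lambda)$ be the projection of $R_j(t,x,\lambda)$ onto the closed ball of radius $\sqrt{2\|\lambda\|}$ centered at $0$, and set
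$$
\tilde h_j(t,x,\lambda)=h_j(\tilde R_j(t,x,\lambda),t).
$$
This function vanishes for $\|\lambda\|\le\theta^2/2$, so it is Lipschitz. Moreover,
\begin{equation}\label{decode}
\|\tilde h_j(t,x,\lambda)\|\le\alpha_0\big(\sqrt{2\|\lambda\|}\big),\qquad
\tilde h_j(t,\Psi_t^{\omega_j}(x^0))=h_j(x^0,t)\ \text{ for }x^0\in K_j .
\end{equation}
To check the identity, note that both sides vanish if $\|x^0\|\le\theta$. Otherwise $\|\lambda_{\omega_j}(x^0)\|\ge\|x^0\|^2/2$, and the projection has no effect.

\emph{The feedback law.} Let $\varphi\ge0$ be smooth, with compact support in $(0,s)$ and integral $1$. Let $\chi:\R\to[0,1]$ be Lipschitz, with $\chi=1$ on $(-\infty,0]$ and $\chi=0$ on $[1,\infty)$. On the $j$-th interval, with time $t\in[0,\eps]$ counted from $t_j$, we define
\begin{equation}\label{law}
\begin{aligned}
u&=\chi\Big(\frac{t-\tau_j(0)-w/c}{\delta}\Big)\,\tilde h_j(t,x,\lambda),\\
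v&=\kappa\,\varphi(t)\big(\xi_j^*(\Phi_{-t}(x))-\xi\big),
\end{aligned}
\end{equation}
where $\delta,\kappa>0$ will be chosen below. These functions are locally Lipschitz and vanish for $p=0$ and near the ends of the interval.

On $[0,s]$ we have $u=0$. Hence $\Phi_{-t}(x(t))$ is constant, and $\xi$ moves along a straight segment towards $\xi_j^*(\Phi_{-t}(x(t)))$. On $[s,\eps]$, $\xi$ is constant and $\|u\|\le\alpha_0(\sqrt{2\|\xi\|})$. Together with the bounds $\|\Phi_t(x)\|\le e^{\ell|t|}\|x\|$, $\|\xi_j^*(x)\|\le\|x\|^2+\|x\|$, and Gr\"onwall's inequality, this proves~a) with a function $\alpha$ depending only on $\ell$, $\eps$, and $\alpha_0$.

To prove~b), let the state at the beginning of the interval be $(x^0,\xi^0)$, of norm at most $1$. Then
$$
\xi(s)=\xi_j^*(x^0)+e^{-\kappa}\big(\xi^0-\xi_j^*(x^0)\big).
$$
Assume first that $\xi(s)=\xi_j^*(x^0)$, and write $\tau=\tau_j(x^0)$. For $t\ge s$, the argument of $\chi$ in~\eqref{law} is then $(t-\tau)/\delta$. If $\tau>0$, then $x^0\in K_j$, so~\eqref{decode} and uniqueness of solutions give $x(t)=X(t,x^0,y_{\omega_j}(x^0))$ on $[0,\tau]$. In all cases, $u=0$ for $t\ge\tau+\delta$. Consequently,
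$$
\|x(\eps)-Q_{\omega_j}(x^0,\tau)\|\le2\delta e^{\ell\eps}\sup\|f\| .
$$
We fix $\delta$ so that the right-hand side is at most $\nu/2$. On $[s,\eps]$, the closed-loop system is Lipschitz and does not depend on $\kappa$. Thus, for sufficiently large $\kappa$,
$$
\big\|p(\eps)-\big(Q_{\omega_j}(x^0,\tau_j(x^0)),\,\xi_j^*(x^0)\big)\big\|\le\nu
$$
for all $j$ and all $\|(x^0,\xi^0)\|\le1$. By Lemma~\ref{lem_gen}, $\tau_j(x(t_j))=\eps$ for all but at most $n$ indices $j\in\mathcal J$. Whenever this equality holds, the deviation from $\hat P$ is at most $\nu+\eta/4+\eta/2\le\eta$.
\end{proof}

The next lemma shows that rare failures do not destroy stability. We call a step $p^j\mapsto p^{j+1}$ \emph{$\eta$-accurate} if $\|p^{j+1}-\hat P(p^j)\|\le\eta$.

\begin{lemma}\label{lem_rob}
For each $R>0$, there is an $R'\in(0,R]$ such that, for each $\mu>0$, there exist $M\in\mathbb N$ and $\eta>0$ with the following property. Let a finite or infinite sequence satisfy $\|p^0\|\le R'$ and $\|p^{j+1}\|\le\alpha(\|p^j\|)$. Suppose that, among any $M$ or fewer consecutive steps, at most $2n$ are not $\eta$-accurate. Then $\|p^j\|\le R$ for all $j$, and $\|p^j\|\le\mu$ for $j\ge M$.
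\end{lemma}

\begin{proof}
We may assume that $\alpha(\rho)\ge\rho$ and, after decreasing $R$, that $\|\hat P^j(p)\|\le\beta(\|p\|,j)$ for $\|p\|\le R$, where $\beta\in\mathcal{KL}$ and $\beta(\rho,0)\ge\rho$. Let $\gamma(\rho)=\alpha(2\beta(\rho,0))$, and let $\Gamma$ be the $(2n+1)$-fold iterate of $\gamma$. Choose successively $R'>0$, $\rho>0$, and $M_0\in\mathbb N$ such that
$$
\Gamma(R')\le R,\qquad \Gamma(\rho)\le R',\qquad \Gamma(\Gamma(\rho))\le\mu,\qquad \beta(R,M_0)\le\rho/2 .
$$
Put $M=(2n+1)M_0$. By uniform continuity, there is an $\eta>0$ such that any run of at most $M$ accurate steps, starting from $\|p\|\le R$, stays within $\rho/2$ of the orbit of $\hat P$ with the same initial point.

If such a run starts from $\|p\|\le b$ with $b\in[\rho,R]$, then the norm is at most $\gamma(b)$ during the run and after one further arbitrary step. Hence $\|p^j\|\le\Gamma(R')\le R$ for $j\le M$. Divide the first $M$ steps into $2n+1$ groups of length $M_0$. One group consists of accurate steps only, and the norm at its end is at most $\rho$. Therefore $\|p^M\|\le\Gamma(\rho)\le R'$. Repeating the argument, we get $\|p^{kM}\|\le\Gamma(\rho)$ for all $k\ge1$, and $\|p^j\|\le\Gamma(\Gamma(\rho))\le\min\{\mu,R\}$ for all $j\ge M$.
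\end{proof}

We can now state the first main result.

\begin{theorem}\label{thm_four}
Let $f$ be of class $C^\infty$, $f(0,0)=0$, and let system~\eqref{sys} have a sampled stabilizer. Then there is a locally Lipschitz feedback $(u,v)(x,\xi,t)$, $\xi\in\R^4$, $t\ge0$, vanishing at $(x,\xi)=0$, such that the origin of~\eqref{ext} is locally asymptotically stable in the sense of classical solutions, uniformly in the initial time. Moreover, $\|u(x,\xi,t)\|\le\alpha(\|\xi\|)$ for some $\alpha\in\mathcal K_\infty$.
\end{theorem}

\begin{proof}
Let $R_*$ be the radius $R'$ given by Lemma~\ref{lem_rob} for $R=1$, and let $M_*$, $\eta_*$ correspond to $\mu=R_*$. Choose integers $J_k\ge M_*$ and numbers $\eta_k\in(0,\eta_*]$ with $J_k\to\infty$ and $\eta_k\to0$. We apply the feedback laws of Lemma~\ref{lem_block} with parameters $(J_k,\eta_k)$, $k=1,2,\dots$, on successive blocks of time. The resulting feedback is locally Lipschitz, as it vanishes near the junctions. Write $p^j=p(t_j)$.

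Consider a solution with $\|p^i\|\le R_*$ for some $i$. Any $M_*$ consecutive steps meet at most two blocks. So, if $p^i,\dots,p^j$ lie in the unit ball, then by Lemma~\ref{lem_block} the sequence $p^i,\dots,p^{j+1}$ satisfies the assumptions of Lemma~\ref{lem_rob}. By induction,
\begin{equation}\label{trap}
\|p^j\|\le1\ \text{ for }j\ge i,\qquad \|p^j\|\le R_*\ \text{ for }j\ge i+M_* .
\end{equation}

Now let $R\in(0,1]$ and $\mu>0$ be arbitrary, and take $R'$, $M$, $\eta$ from Lemma~\ref{lem_rob}. There is an index $j_*$ from which on all blocks have $J_k\ge M$ and $\eta_k\le\eta$. By~\eqref{trap} and Lemma~\ref{lem_block}, Lemma~\ref{lem_rob} applies to our solution from any index $i'\ge\max\{i,j_*\}$ such that $\|p^{i'}\|\le R'$.

Taking $R=1$ and $i'=i+M_*+j_*$, we obtain $\|p^j\|\le\mu$ for $j-i\ge M_*+j_*+M$. In view of Lemma~\ref{lem_block}\,a), all solutions starting in the ball of radius $\alpha^{-1}(R_*)$ thus tend to zero, uniformly in the initial time and state.

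To prove uniform stability, take any $R\in(0,1]$ and $\mu=R$. For an initial time $t'$, let $t_i$ be the first sampling instant with $t_i\ge\max\{t',t_{j_*}\}$. Applying Lemma~\ref{lem_block}\,a) at most $j_*+1$ times, we find a bound on $\|p(t')\|$, independent of $t'$, which ensures $\|p(t)\|\le\min\{R',R_*\}$ on $[t',t_i]$. Then $\|p^j\|\le R$ for $j\ge i$, and $\|p(t)\|\le\alpha(R)$ for $t\ge t_i$.

Finally, the bound $\|u\|\le\alpha(\|\xi\|)$ shows that small solutions remain in the region where the cut-off has not changed $f$.
\end{proof}

\emph{Remark.} The proof gives no time-independent bound on the Lipschitz constants in~\eqref{law}. If one sufficiently long and accurate block is repeated instead, the feedback becomes periodic. Lemma~\ref{lem_rob} then gives practical stabilization: the solutions from a fixed neighborhood of the origin ultimately remain in a ball of any prescribed radius.

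\section{CASE STUDY}\label{secex}
In this section, we show that the controller states in Theorem~\ref{thm_four} cannot all be removed. Gradients are treated as row vectors. The example is built from a function with one singular point. A continuous map can decrease this function everywhere, although its level sets on the two sides of the singular value have different fundamental groups.

\begin{lemma}\label{lem_L}
For each $d\ge6$, there is a function $L:\R^d\to\R$, positively homogeneous of degree one, smooth and satisfying $\|\nabla L\|\ge2$ outside the origin, such that:
\begin{itemize}
\item[a)] the set $\{L<0\}$ is contractible, and $\Sigma=\{Z:\|Z\|=1,\ L(Z)\ge0\}$ is a connected manifold with boundary that is not simply connected;
\item[b)] there is a bounded continuous map $k:\R^d\to\R^d$ with $L(Z+k(Z))\le L(Z)-1$ for all $Z$.
\end{itemize}
\end{lemma}

\begin{proof}
We recall the construction of~\cite{New48}. The two-dimensional complex associated with the presentation $\langle a,b\mid a^5=b^3=(ab)^2\rangle$ of the binary icosahedral group is acyclic and not simply connected. Since $d-1\ge5$, it embeds as a polyhedron in the sphere $S^{d-1}$. Let $\Sigma$ be its smooth regular neighborhood~\cite{Hir62}. The set $S^{d-1}\setminus\Sigma$ is homotopy equivalent to the complement of the polyhedron. It is simply connected by general position, as the codimension is at least three, and acyclic by Alexander duality. Hence it is contractible.

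Choose a smooth function $q$ on $S^{d-1}$ with regular value $0$ and $\{q\ge0\}=\Sigma$, and put $L(Z)=\|Z\|q(Z/\|Z\|)$, $L(0)=0$. Then $\|\nabla L\|^2=q^2+\|\nabla_{S^{d-1}}q\|^2>0$, and we scale $q$ to have $\|\nabla L\|\ge2$. This proves~a).

The open set $\Omega_c=\{L<c\}$ is star-shaped for $c>0$ and homeomorphic to $\{q<0\}\times\R$ for $c\le0$. So it is contractible for every $c$, and hence is an absolute retract. In other words, any continuous map from a closed subset of a metric space to $\Omega_c$ extends to the whole space.

The gradient of $L$ is bounded and its Hessian is $O(1/\|Z\|)$. Thus there is an $R>0$ such that $T(Z)=Z-\nabla L(Z)^\top$ satisfies $L(T(Z))<L(Z)-3$ for $\|Z\|\ge R$. The compact sets $A_i=\{\|Z\|\le R,\ L(Z)\le i\}$, $i\in\mathbb Z$, are empty for large negative $i$ and fill the ball for large positive $i$. We extend $T$ over them inductively so that $T(A_i)\subset\Omega_{i-2}$. This is possible because, at the $i$-th step, $T$ is already defined on the closed set $A_{i-1}\cup(A_i\cap\{\|Z\|=R\})$ and maps it to $\Omega_{i-2}$. If $Z\in A_i\setminus A_{i-1}$, then $L(T(Z))<i-2<L(Z)-1$. Hence $k(Z)=T(Z)-Z$ satisfies~b).
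\end{proof}

Let $F:\R^d\to\R^d$ be a polynomial map that is $C^1$-close to $-\nabla L^\top$ on the annulus $\frac12\le\|Z\|\le3$. By Euler's identity, the polynomial $\phi(Z)=-Z^\top F(Z)$ is $C^1$-close to $L$ there. We take the approximation so accurate that
\begin{equation}\label{F_prop}
\begin{gathered}
\nabla L\,F\le-3\quad\text{and}\quad\nabla\phi\,F<0\quad\text{for }\tfrac12\le\|Z\|\le3,\\
\Sigma'=\{Z:\|Z\|=1,\ \phi(Z)\ge0\}\ \text{ is diffeomorphic to }\Sigma .
\end{gathered}
\end{equation}
The last property can be achieved because $0$ is a regular value of $q$. Consider the following system with the state $x=(z,r)\in\R^d\times\R$ and the control $u\in\R^d$:
\begin{equation}\label{example}
\begin{aligned}
\dot z&=\big(r^a-(\|z\|/2)^a\big)z+r^{a+1}F(z/r)+(r^2-\|z\|^2)\,u,\\
\dot r&=\big(r^a-(\|z\|/2)^a\big)r .
\end{aligned}
\end{equation}
Here $a>\max\{3,\deg F\}$ is an even integer to be fixed below. System~\eqref{example} is polynomial, and its drift $f_0$ is homogeneous of degree $a+1$. For $r\ne0$, the variable $Z=z/r$ satisfies
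\begin{equation}\label{Z_eq}
\dot Z=r^aF(Z)+r(1-\|Z\|^2)\,u .
\end{equation}

To define a Lyapunov function candidate, take a function $E$ on $\R^d$, smooth outside the origin, with $E=L$ for $\|Z\|\le3$ and $E=\frac12\ln(1+\|Z\|^2)$ for $\|Z\|\ge4$. Let
$$
V(x)=|r|e^{E(z/r)}\ \text{ for }r\ne0,\qquad V(z,0)=\|z\|,\qquad U=\ln V .
$$
Then $V(x)=\|x\|$ for $\|z\|\ge4|r|$. The function $V$ is positive definite, Lipschitz, positively homogeneous of degree one, and smooth for $z\ne0$. For $z\ne0$ and $r\neq0$,
$$
\nabla U\,f_0=r^a\big(1-(\|Z\|/2)^a+\nabla E(Z)F(Z)\big).
$$
By~\eqref{F_prop}, this is negative for $\frac12\le\|Z\|\le3$. Since $\nabla E$ is bounded and $F$ is a fixed polynomial, we can fix $a$ so large that it is also negative for all $\|Z\|\ge3$. For $r=0$, we have $\nabla Uf_0=-(\|z\|/2)^a$. By homogeneity, there is a $c_0>0$ such that
\begin{equation}\label{drift}
\nabla U(x)f_0(x)\le-c_0\|x\|^a\quad\text{whenever }\|z\|\ge|r|/2,\ x\ne0 .
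\end{equation}

For the dynamic stabilization of~\eqref{example}, we need to know that the singularity of $L$ can be removed after one variable is added.

\begin{lemma}\label{lem_G}
There exist functions $G$ and $\tilde G$ of $Y=(Z,\Xi)\in\R^d\times\R$ such that:
\begin{itemize}
\item[a)] $G$ is positively homogeneous of degree one and smooth for $Y\ne0$, $G(Z,0)=L(Z)$, and $\Xi\,\partial_\Xi G>0$ for $\Xi\ne0$;
\item[b)] $\tilde G$ is smooth, has no critical points, and coincides with $G$ for $\|Y\|\ge1/4$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\tilde q$ be a smooth extension of $q$ to $\R^d$, and put $G(Y)=\|Y\|\tilde q(Z/\|Y\|)+C\Xi^2/\|Y\|$, $G(0)=0$. Then
$$
\partial_\Xi G=\frac{\Xi}{\|Y\|}\Big(\tilde q-\nabla\tilde q\,\frac{Z}{\|Y\|}+C\Big(2-\frac{\Xi^2}{\|Y\|^2}\Big)\Big),
$$
so that a) holds for large $C$. In particular, $\nabla G(Y)\ne0$ for $Y\ne0$.

Shrinking $\Xi$ to zero deforms $\{G<0\}$ onto the contractible set $\{L<0\}$. The set $\{G>0\}$ is the union of the two open sets $\{G>0,\ \pm\Xi>0\}\cup(\{L>0\}\times\R)$. Each of them meets every line $Z=\mathrm{const}$ in a nonempty interval and is therefore contractible. Their intersection $\{L>0\}\times\R$ is connected, so $\{G>0\}$ is simply connected by van Kampen's theorem. By homogeneity, it follows that $\{G=-1\}$ is contractible, $\{G=1\}$ is simply connected, and the slab $\{|G|\le1\}$ is star-shaped.

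The vector field $\nabla G^\top/\|\nabla G\|^2$ is bounded. For large $R$, its trajectories through the set $\Gamma=\{G=0,\ \|Y\|\ge R\}$ thus avoid the origin during the time interval $[-1,1]$. They embed $\Gamma\times[-1,1]$ into the slab, with $G$ as the second coordinate, and cover all points of the slab that have sufficiently large norm. Removing the image of $(\Gamma\setminus\partial\Gamma)\times[-1,1]$, we obtain a compact cobordism $\mathcal N$ between the manifolds $\mathcal N_\pm=\mathcal N\cap\{G=\pm1\}$, which is a product near its lateral boundary. Since $\Gamma\cong\partial\Gamma\times[R,\infty)$, the sets $\mathcal N$ and $\mathcal N_\pm$ are deformation retracts of the slab and of the level sets $\{G=\pm1\}$. Hence all three are simply connected, and $H_*(\mathcal N,\mathcal N_-)=0$.

We now use the relative $h$-cobordism theorem~\cite{Sma62} (see also~\cite{Mil65}). It states that a compact smooth cobordism of dimension at least six with these properties is diffeomorphic to $\mathcal N_-\times[-1,1]$, compatibly with the product structure near the lateral boundary. By uniqueness of collars, we may assume that the second coordinate equals $G$ near all of $\partial\mathcal N$. Extending it by $G$, we get a smooth function $G_1$ without critical points that equals $G$ outside a compact set. It remains to put $\tilde G(Y)=\delta G_1(Y/\delta)$ with a small $\delta>0$.
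\end{proof}

Our second main result summarizes the properties of this example.

\begin{theorem}\label{thm_ex}
For each $n=d+1\ge7$, the polynomial control-affine system~\eqref{example} has the following properties:
\begin{itemize}
\item[i)] for every $\eps>0$, it has a time-invariant sampled stabilizer $h(x)$ with $\|h(x)\|=O(\|x\|)$;
\item[ii)] for every neighborhood $D$ of the origin and every continuous feedback $u:D\times[0,\infty)\to\R^d$, the equilibrium $x=0$ is unstable in the sense of Lyapunov for classical solutions;
\item[iii)] its extension by one integrator $\dot\xi=v$, $\xi\in\R$, is globally asymptotically stabilized by a time-invariant feedback $(u,v)(x,\xi)$ of class $C^1$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\chi:\R^d\to[0,1]$ be smooth, with $\chi=1$ for $\|Z\|\le\frac12$ and $\chi=0$ for $\|Z\|\ge\frac34$. We set $\chi(z/r)=0$ for $r=0$.

\emph{Assertion i).} Put $\delta=\delta(x)=r^2\chi(Z)$ and
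$$
h(x)=\frac{\delta\,k(Z/\delta)}{\eps\,r\,(1-\|Z\|^2)}\ \text{ if }\delta>0,\qquad h(x)=0\ \text{ if }\delta=0 .
$$
As $k$ is bounded, $\|h(x)\|\le C|r|\chi(Z)$, and $h$ is continuous. Let $\rho=\|x\|>0$ be small, and let $\Delta=\delta+\rho^a\le2\rho^2$. With the control frozen at $h(x)$, the right-hand side of~\eqref{example} is $O(\rho\Delta)$ in the ball of radius $2\rho$, and its Jacobian matrix is $O(\Delta)$ there. The constants may depend on $\eps$. Consequently,
$$
P(x)=x'+\eps f_0(x)+O(\rho\Delta^2),\qquad x'=\big(z+r\delta\,k(Z/\delta),\,r\big),
$$
where $x'=x$ if $\delta=0$. Lemma~\ref{lem_L}\,b) and homogeneity give $L(Z+\delta k(Z/\delta))\le L(Z)-\delta$. Hence $U(x')\le U(x)-\delta$.

If $\|z\|\le|r|/2$, then $\delta=r^2\ge\frac45\rho^2$. The Lipschitz constant of $U$ near $x$ is $O(1/\rho)$ and $a\ge4$, so
$$
U(P(x))-U(x)\le-\delta+O(\rho^a+\Delta^2)\le-\tfrac45\rho^2+O(\rho^4).
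$$
If $\|z\|\ge|r|/2$, then $U$ is smooth in the ball of radius $\rho/4$ around $x$, and its Hessian is $O(\rho^{-2})$ there. Thus $U(P(x))-U(x')=\eps\nabla U(x)f_0(x)+O(\Delta^2)$, and~\eqref{drift} yields
$$
U(P(x))-U(x)\le-\delta-\eps c_0\rho^a+O(\Delta^2)\le-\min\{1,\eps c_0\}\Delta+O(\Delta^2).
$$
In both cases, $V(P(x))<V(x)$ for all sufficiently small $x\ne0$. Since $P$ and $V$ are continuous and $V$ is positive definite, the origin is locally asymptotically stable for $P$.

\emph{Assertion ii).} Fix $r_0>0$ such that the cone $\mathcal C=\{\|z\|\le r\le r_0\}$ lies in $D$. In this cone, for any control,
\begin{equation}\label{growth}
\tfrac12r^{a+1}\le\dot r\le r^{a+1}.
\end{equation}
We claim that, for each $T>0$, some closed-loop solution stays in $\mathcal C$ on $[0,T]$ and satisfies $r(T)=r_0$.

Let $u$ be smooth first, and suppose that the claim is false. For $\|\zeta\|\le1$, we follow the solution with $x(T)=(r_0\zeta,r_0)$ backward in time. Let $[t_*(\zeta),T]$ be the maximal interval on which it stays in $\mathcal C$, so that $t_*(\zeta)>0$. By~\eqref{growth}, $r\in(0,r_0]$ on this interval, and the solution can leave $\mathcal C$ only where $\sigma=(1-\|Z\|^2)/2$ vanishes. From~\eqref{Z_eq},
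$$
\dot\sigma=r^a\phi(Z)-2r\sigma Z^\top u,\qquad\text{so that}\qquad \frac{d}{dt}(\vartheta\sigma)=\vartheta\,r^a\phi(Z)
$$
with an integrating factor $\vartheta(t)>0$. At an instant when $\sigma=0$, the control term in~\eqref{Z_eq} vanishes, and $\frac{d}{dt}\phi(Z)=r^a\nabla\phi\,F<0$ by~\eqref{F_prop}. If $\phi(Z)\ge0$ at this instant, then $\phi(Z)>0$, and hence $\sigma<0$, immediately before it. If $\phi(Z)<0$, then $\sigma>0$ immediately before it.

Thus, in backward time, the solution leaves $\mathcal C$ exactly when $Z$ first meets the closed set $\Sigma'$, and it leaves at once. This implies that $t_*$ is continuous. Indeed, for small $\eta>0$, the nearby solutions avoid $\Sigma'$ on $[t_*+\eta,T]$ and lie outside $\mathcal C$ at time $t_*-\eta$. Moreover, $t_*(\zeta)=T$ for $\zeta\in\Sigma'$. Hence $\zeta\mapsto Z(t_*(\zeta))$ is a retraction of the closed unit ball onto $\Sigma'$. This is impossible, because $\Sigma'$ is not simply connected.

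For a continuous $u$, we approximate it by smooth functions uniformly on $\mathcal C\times[0,T]$. The claim then follows from the Arzel\`a--Ascoli theorem.

By~\eqref{growth}, the solution given by the claim satisfies $r(0)^{-a}\ge r_0^{-a}+aT/2$. Therefore
$$
\|x(0)\|\le\sqrt2\,(aT/2)^{-1/a},\qquad\|x(T)\|\ge r_0 .
$$
As $T$ is arbitrary, the origin is unstable.

\emph{Assertion iii).} Write $p=(x,\xi)$ and $Y=(z/r,\xi/r)$. For $x\ne0$, let
$$
W_1(p)=\chi(Z)\,|r|e^{G(Y)}+(1-\chi(Z))\sqrt{V(x)^2+\xi^2}.
$$
Choose $C>0$ such that $W_1\le C\|p\|$ for $\xi^2\le4\|x\|^2$. Let $\psi$ be a smooth nondecreasing function of $\xi^2/\|x\|^2$ that equals $0$ on $[0,1]$ and $1$ on $[4,\infty]$, and put $W_2=(1-\psi)W_1+\psi C\|p\|$. This function is positive for $p\ne0$, positively homogeneous of degree one, and smooth outside the axis $\{z=0,\ \xi=0\}$. By Lemma~\ref{lem_G}\,a),
$$
W_2(x,0)=V(x),\qquad \xi\,\partial_\xi W_2>0\ \text{ for }\xi\ne0 .
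$$
In the cone $\|Y\|<\frac12$, we have $W_2=|r|e^{G(Y)}$. Replacing $G$ by $\tilde G$ in this cone, we obtain a positive definite homogeneous function $W$ that is smooth for all $p\neq0$.

Suppose that $\partial_\xi W=0$ and $(r^2-\|z\|^2)\partial_zW=0$ at some $p\ne0$. Since $\tilde G$ has no critical points, $p$ lies outside the cone $\|Y\|<\frac12$. Hence $\xi=0$ and $\|z\|\ge|r|/2$, so $\partial_xW\,f_0=\nabla Vf_0<0$ at $p$ by~\eqref{drift}. Now define
$$
u=-\gamma\|p\|^{a-3}(r^2-\|z\|^2)(\partial_zW)^\top,\qquad v=-\gamma\|p\|^{a+1}\partial_\xi W,
$$
with $u=0$ and $v=0$ at the origin. These functions are of class $C^1$, as they are smooth for $p\ne0$ and homogeneous of degrees $a-1$ and $a+1$. Along the closed-loop solutions,
$$
\dot W=\partial_xW\,f_0-\gamma\Big(\|p\|^{a-3}(r^2-\|z\|^2)^2\|\partial_zW\|^2+\|p\|^{a+1}(\partial_\xi W)^2\Big).
$$
The first term is negative wherever the factor multiplying $\gamma$ vanishes. By compactness, $\dot W<0$ on the unit sphere for large $\gamma$, and by homogeneity $\dot W<0$ for all $p\ne0$. Since $W$ is radially unbounded, the origin is globally asymptotically stable.
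\end{proof}

\emph{Remark.} By assertion~iii), system~\eqref{example} satisfies Brockett's condition~\cite{Bro83}. The obstruction in~ii) has a different source. The classical solutions under a smooth static feedback can be traced uniquely backward in time, whereas the sampled map $P$ need not be invertible. The set $\Sigma'$ has the homology of a point, and the contradiction comes from its fundamental group.

\section{CONCLUSIONS AND FUTURE WORK}\label{secconc}
Theorem~\ref{thm_ex} shows that sampling enlarges the class of systems that can be stabilized by continuous feedback laws. Hence a general passage from sampled to classical solutions with static feedback requires additional assumptions, such as those in~\cite{Cor95,ZG25}. Our example has a drift, and its control vector fields vanish at the origin. By~\cite{Cor92}, no such example exists among bracket-generating driftless systems. Theorem~\ref{thm_four} shows that no additional assumptions are needed for smooth systems once four controller states and non-periodic time dependence are allowed.

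Together, the two theorems place the least number of controller states that suffices for all such systems between one and four. Its exact value remains open. We also do not know whether a dimension-free bound holds for asymptotic stabilization by periodic feedback, or what the smallest dimension of a system with properties~i) and~ii) is. Finally, the controller~\eqref{law} may be sensitive to measurement errors, so estimates of its gains would be needed for applications.

\end{document}
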